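\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\sD}{\mathsf D}
\newcommand{\sV}{\mathsf V}
\newcommand{\sr}{\mathsf r}
\newcommand{\sg}{\mathsf g}
\newcommand{\dd}{\mathrm d}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

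\begin{document}
\title[ADAM on skewed data]{High-dimensional limit theorems for ADAM on skewed data: Random learning curves and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On Gaussian data, the learning curve of ADAM concentrates in high dimensions around the solution of an ODE. We ask whether it concentrates at all once the data lose their sign symmetry. We study least squares with i.i.d.\ bounded, standardized features and independent, centred label noise. For symmetric or absent noise, the summary statistics converge at the critical step size to an explicit \emph{stochastic} differential equation, which is deterministic if and only if the features are symmetric. With biased binary features, for example, the risk stays random at order one as the dimension $d$ tends to infinity. The drift contains a momentum correction which is not an autocovariance. If the features and the noise are both skewed, and $\beta_2$ exceeds an explicit threshold, then ADAM diverges. Its excess risk is of order $d^{1/4}$ on the time scale on which SGD learns, and levels off at order $d^{1/3}$. We determine the curve exactly. It is the same for every step size $\delta=O(1/d)$, however small.
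\end{abstract}
\maketitle

\section{Introduction}

Stochastic gradient descent (SGD) goes back to Robbins and Monro \cite{RM}, and its adaptive variant ADAM \cite{KB} is now a standard way to train large models. One way to compare such algorithms is to let the dimension and the sample size grow together, and to compute the limiting learning curve of each. This presupposes that each algorithm has a deterministic limiting curve. We show that ADAM need not have one, even for well-specified linear regression with independent, standardized features, and we identify what replaces it.

For online SGD, deterministic limits were found by Saad and Solla \cite{SS} and have since been proved in great generality \cite{BGJ,CPPS,WML}. In the language of \cite{BGJ}, the summary statistics have a \emph{ballistic} limit given by an ODE, and diffusions appear when one magnifies the neighbourhood of a fixed point. Gheissari and Jagannath \cite{GJ} proved that the ballistic limit is universal: for product data and delocalized parameters, it depends on two moments of the data only. They also showed that the magnified fluctuations can depend on more than this.

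For adaptive methods in fixed dimension, it is known that normalizing the gradient creates a bias. See \cite{RKK} for ADAM and \cite{KRSJ} for signSGD. Dereich and Jentzen \cite{DJ} identified the vector field that ADAM follows at small step sizes. The closest result to ours is the symmetry theorem of Dereich, Do, Jentzen and von Wurstemberger \cite{DDJW}. For estimating the mean of a two-point law, it says that ADAM converges to the minimizer exactly when the law is symmetric. For strongly convex problems and large batches, the same paper bounds the bias by a multiple of $1-\beta_2$, with the dimension held fixed. Diffusion approximations in fixed dimension, with momentum parameters tending to one, appear in \cite{MLPA}.

In high dimensions, exact risk curves for signSGD were obtained by Xiao, Marshall, Agarwala and Paquette \cite{XMAP}, who assume Gaussian data and leave universality open. See \cite{JJS,KSY,PM} for related results. Jagannath and Sarangian \cite{JS} recently proved a general averaging theorem for adaptive, momentum-based algorithms. From it they derived ballistic limits for ADAM on Gaussian models, and predicted the times at which its learning curve crosses that of SGD. When they check their hypotheses for ADAM, they repeatedly reverse the sign of a single coordinate of the data. Our question is whether the conclusion depends on that symmetry.

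It does. For least squares we find three regimes.
\begin{enumerate}[label=(\roman*)]
\item If the features are symmetric, the excess risk converges to the solution of an ODE.
\item If the features are asymmetric and the noise is symmetric, then at the critical step size the excess risk converges, without any rescaling, to a non-degenerate random process.
\item If both are skewed and $\beta_2$ is above an explicit threshold, the excess risk at time $t$ is asymptotic to a constant times $d^{1/4}\sqrt t$. It levels off at order $d^{1/3}$ at times of order $d^{1/6}$.
\end{enumerate}
Online SGD follows the same deterministic curve in all three cases.

The mechanism is that all coordinates of the gradient share one residual. Given the recent residuals, the $d$ coordinates of the ADAM direction are nearly i.i.d., with a common mean $h$. For SGD this mean is zero because the features are centred. For ADAM it is of order one unless the features are symmetric. The direction then has a component $h\sqrt d$ along the unit vector $d^{-1/2}(1,\dots,1)$. If $\EE h=0$, then $d$ steps of size $1/d$ add up to a Brownian motion. If $\EE h\neq0$, the parameter is pushed along this vector until its own error drowns out the skewness of the noise. At distance $s$ the push is of order $\sqrt d/s^3$ and the restoring force is of order one. They balance at $s^2\asymp d^{1/3}$.

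As in \cite{JS}, we treat the moving averages as fast variables. We do so by the perturbed test function method \cite{EK,Ku,PSV}. Because the mean of $h$ is multiplied by $\sqrt d$, a central limit theorem for the residuals is not enough. We need its first correction, which we obtain by Lindeberg's replacement method \cite{Ch}, uniformly over risks up to a power of $d$.

Section~\ref{sec:setup} contains the two limit theorems, and Section~\ref{sec:app} their consequences. Section~\ref{sec:dyn} deduces both theorems from a one-step estimate. Section~\ref{sec:coef} studies the limiting coefficients, Section~\ref{sec:step} proves the one-step estimate, and Section~\ref{sec:appproof} proves the results of Section~\ref{sec:app}.

\section{Setup and Main Results}\label{sec:setup}

Let $\xi$ and $\eta$ be bounded, centred random variables with $\EE\xi^2=1$ and $\PP(\xi=0)=0$. We allow $\eta\equiv0$. Write $\mu_3=\EE\xi^3$, $\nu_2=\EE\eta^2$ and $\nu_3=\EE\eta^3$. We observe
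\[
x_n\in\RR^d,\qquad y_n=\ip{\theta_*}{x_n}+\eta_n,\qquad n\ge1,
\]
where the variables $x_{n,i}\sim\xi$ and $\eta_n\sim\eta$ are all independent. The loss is $\frac12(\ip\theta x-y)^2$, and $\cF_n$ is generated by the first $n$ samples.

\subsection{ADAM and its summary statistics}

Fix $\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Put $p_j=(1-\beta_1)\beta_1^j$ and $q_j=(1-\beta_2)\beta_2^j$. Let $e_n=\theta_n-\theta_*$. The residual and the gradient at step $n$ are $r_n=\ip{e_{n-1}}{x_n}-\eta_n$ and $g_n=r_nx_n$, and we set $g_n=0$ for $n\le0$. In the form used in \cite{JS}, ADAM with step size $\delta>0$ is
\begin{equation}\label{eq:adam}
\theta_n=\theta_{n-1}-\delta D_n,\qquad
D_{n,i}=\frac{\sum_{j\ge0}p_jg_{n-j,i}}{\big(\sum_{j\ge0}q_jg_{n-j,i}^2+\epsilon\big)^{1/2}}.
\end{equation}

Write $\avg_i=d^{-1}\sum_{i\le d}$. For $e\in\RR^d$ define
\[
s=d^{-1/2}\sum\nolimits_i e_i,\qquad u_i=\sqrt d\,e_i-s,\qquad w_k=\avg_iu_i^k .
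\]
Thus $s$ and $w_k$ are the mean and the central moments of the rescaled errors, with $w_0=1$ and $w_1=0$. We also use
\[
R=|e|^2=s^2+w_2,\qquad L=\sqrt{1+R},\qquad P=\sqrt d\sum\nolimits_ie_i^3=s^3+3sw_2+w_3 .
\]
The quantity $R$ is the excess mean squared prediction error, which we call the \emph{excess risk}. A statistic at time $t$, such as $R(t)$, is evaluated at $e_{\lfloor t/\delta\rfloor}$.

\begin{assumption}\label{ass}
As $d\to\infty$, $d\delta\to c\in[0,\infty)$. The vector $e_0$ is deterministic, $w_4(0)$ is bounded, and $(s,w_2,w_3)(0)\to(s^\circ,w^\circ,w_3^\circ)$ with $w^\circ>0$.
\end{assumption}

The bound on $w_4(0)$ is a delocalization condition. For $\theta_0=0$ and a typical unit vector $\theta_*$, the assumption holds with $(s^\circ,w^\circ,w_3^\circ)=(0,1,0)$.

\subsection{Main results}

The limits are described by one representative coordinate at a fixed value of $R$. Under $\EE_R$, let $(\sr_m,\xi_m)_{m\in\ZZ}$ be independent variables with $\xi_m\sim\xi$ and $\sr_m\sim\sqrt R\,Z-\eta$, where $Z$ is a standard Gaussian independent of $\eta$. Set
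\[
\sg_m=\sr_m\xi_m,\qquad \sV_n=\sum_{j\ge0}q_j\sg_{n-j}^2,\qquad
\sD_n=\frac{\sum_{j\ge0}p_j\sg_{n-j}}{\sqrt{\sV_n+\epsilon}},\qquad h_n=\EE_R[\sD_n\mid\sr].
\]
With $\partial_m=\partial/\partial\sr_m$, the \emph{effective coefficients} are
\begin{equation}\label{eq:coef}
\begin{aligned}
b(R)&=\EE_R\sD_0, &\sigma^2(R)&=\sum_{l\in\ZZ}\mathrm{Cov}_R(h_l,h_0),\\
a(R)&=\sum_{m\le0}\EE_R[\xi_m\partial_m\sD_0],\qquad &\cD(R)&=\sum_{l\in\ZZ}\EE_R[(\sD_l-h_l)(\sD_0-h_0)],\\
\gamma(R)&=\frac16\sum_{m\le0}\EE_R[\partial_m^3\sD_0], &\Theta(R)&=\sum_{l<m\le0}\mathrm{Cov}_R(h_l,\partial_m^2h_0).
\end{aligned}
\end{equation}
Let $a_\infty$ and $\gamma_\infty$ be given by the formulas for $a$ and $\gamma$ with $R=1$, $\eta\equiv0$ and $\epsilon=0$. Put
\[
A=\nu_3\gamma_\infty,\qquad B=a_\infty+\mu_3\gamma_\infty .
\]

\begin{lemma}\label{lem:coef}
The coefficients \eqref{eq:coef} are well defined and smooth on $[0,\infty)$. They satisfy $\sigma^2,\cD\ge0$ and
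\[
\sigma^2+\cD+L|a|+L^2|\Theta|+L^3|\gamma|\le C .
\]
As $R\to\infty$, we have $La\to a_\infty>0$, $L^3\gamma\to\gamma_\infty$ and $L^3b\to-A$.
\end{lemma}

Call the model \emph{balanced} if at least one of $\xi$ and $\eta$ is symmetric. Then $\sg_m$ is symmetric, so $b\equiv0$.

\begin{theorem}\label{thm:sde}
Suppose that Assumption~\ref{ass} holds and the model is balanced. For every $T>0$, the process $(s,w_2,w_3)$ converges weakly in $D([0,T];\RR^3)$ to the unique solution of
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd s&=\big[-a(R)s-\mu_3\gamma(R)(s^3+3sw_2+w_3)+c\,\Theta(R)s\big]\dd t+\sqrt c\,\sigma(R)\,\dd W,\\
\dd w_2&=\big[-2a(R)w_2+c\,\cD(R)\big]\dd t,\qquad\qquad \dd w_3=-3a(R)w_3\,\dd t,
\end{aligned}
\end{equation}
started from $(s^\circ,w^\circ,w_3^\circ)$. Here $R=s^2+w_2$ and $W$ is a standard Brownian motion.
\end{theorem}

\begin{theorem}\label{thm:div}
Suppose that Assumption~\ref{ass} holds, that $A\ne0$, and that $b$ has no zero in $[w^\circ,\infty)$. Let $y$ be the solution of
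\begin{equation}\label{eq:y}
y'=4\big(|A|-By^{3/4}\big),\qquad y(0)=0 .
\end{equation}
For every $T>0$ and every sequence $t_d$ with $\sqrt d\,t_d\to\infty$,
\begin{equation}\label{eq:div}
\sup_{t_d\le t\le Td^{1/6}}\left|\frac{R(t)}{d^{1/3}\sqrt{y(d^{-1/6}t)}}-1\right|\to0
\end{equation}
in probability. Moreover $\inf_{t\le Td^{1/6}}R(t)\ge w^\circ-o(1)$ in probability.
\end{theorem}

Proposition~\ref{prop:crit} gives explicit conditions under which these hypotheses hold and $B>0$. In that case the two ends of \eqref{eq:div} read
\begin{equation}\label{eq:laws}
\lim_{d\to\infty}\frac{R(t)}{d^{1/4}}=2\sqrt{|A|t}\quad(t>0),\qquad\qquad
\lim_{T\to\infty}\lim_{d\to\infty}\frac{R(Td^{1/6})}{d^{1/3}}=\Big(\frac{|A|}{B}\Big)^{2/3}.
\end{equation}
Neither constant depends on $c$, on $\epsilon$ or on the initialization. If $s^\circ=0$, the last assertion of the theorem says that ADAM never improves on its initialization during this time, so early stopping does not help.

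For comparison, online SGD satisfies the exact recursion
\[
\EE|e_n|^2=\big(1-2\delta+\delta^2(d-1+\EE\xi^4)\big)\EE|e_{n-1}|^2+\delta^2d\nu_2 .
\]
Its ballistic limit is the familiar equation $\dot R=-2R+c(R+\nu_2)$, whatever the laws of $\xi$ and $\eta$. For $c<2$ the solution tends to $c\nu_2/(2-c)$, which can be made as small as one likes.

There is no conflict with the averaging theorem of \cite{JS}. That theorem assumes that the stationary search direction has bounded projections on the gradients of the statistics. Here the projection on $\nabla s$ is close to $\sqrt d\,h_0$. Our results show that this assumption can fail for bounded product data, and that the conclusion then fails with it.

\subsection*{Statement of AI use} This manuscript and its proofs were produced by an AI model. No claim in it rests on simulations.

\section{Applications: Phenomena for Skewed Data}\label{sec:app}

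The following example exhibits each of the phenomena below.

\begin{example}[Binary features]\label{ex}
Let $\xi$ be a standardized Bernoulli$(1/4)$ variable. It equals $\sqrt3$ with probability $1/4$ and $-1/\sqrt3$ otherwise. Then $\mu_3=2/\sqrt3$ and $\EE|\xi|^5<4$.
\end{example}

\subsection{Random learning curves and the cross-over phenomenon}

The limit in Theorem~\ref{thm:sde} is random for every asymmetric feature law, including those with $\mu_3=0$.

\begin{proposition}\label{prop:random}
In the setting of Theorem~\ref{thm:sde}, let $c>0$ and let $R_t$ be the limiting excess risk.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\xi$ is symmetric, then $R_t$ is deterministic and solves $\dot R=-2a(R)R+c\,\cD(R)$.
\item If $\xi$ is not symmetric, then $\sigma^2(R)>0$ for all $R>0$. For every $t>0$, the law of $R_t$ has unbounded support.
\end{enumerate}
\end{proposition}

In the Gaussian examples of \cite{JS}, ADAM can overtake SGD at a deterministic time. In case (ii) this is impossible. At every $t>0$, the risk of ADAM exceeds that of SGD, by any prescribed amount, with probability bounded away from zero as $d\to\infty$. This holds even for noiseless labels.

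\subsection{A momentum correction that is not an autocovariance}

The effective drift of \cite{JS} contains a correction due to momentum. In all of their examples it reduces to the autocovariance of the search direction, paired with the Hessian of the statistic. In particular it vanishes for linear statistics. The statistic $s$ is linear, and yet its drift contains the term $c\,\Theta s$. This term is of Wong--Zakai type \cite{WZ}. A fluctuation of $h$ moves the parameter, which changes the size of the next residuals while the moving averages still remember the fluctuation.

\begin{proposition}\label{prop:theta}
Suppose that $\eta\equiv0$ and that $\xi$ is asymmetric and takes two values. For every $R>0$, we have $\Theta(R)<0$ if $\beta_1>0$, and $\Theta(R)=0$ if $\beta_1=0$.
\end{proposition}

\subsection{Divergence at the default parameters}

\begin{proposition}\label{prop:crit}
Suppose that $\mu_3\nu_3\neq0$, and let $\hat\eta=\eta/\sqrt{\nu_2}$.
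\begin{enumerate}[label=\textup{(\roman*)}]
\item If
\begin{equation}\label{eq:crit}
1-\beta_2\le\frac{|\EE\xi^3|\,|\EE\hat\eta^3|}{25\,\EE|\xi|^5\,\EE|\hat\eta|^5},
\end{equation}
then $b$ has no zero in $[0,\infty)$, $A\ne0$ and $B>0$. Thus \eqref{eq:div} and \eqref{eq:laws} hold for all admissible $\beta_1$, $\epsilon$ and initializations. As $\beta_2\to1$,
\[
B\to1,\qquad |A|\sim\frac{|\mu_3\nu_3|}2\,\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.
\]
\item For every $\beta_2\in(0,1)$, we have $A\neq0$ for all but finitely many admissible $\beta_1$. If $A\ne0$, then Theorem~\ref{thm:div} applies whenever $w^\circ$ is large enough.
\end{enumerate}
\end{proposition}

If $\xi$ and $\hat\eta$ both have the law in Example~\ref{ex}, the right side of \eqref{eq:crit} exceeds $1/300$. So ADAM with the default values $(\beta_1,\beta_2)=(0.9,0.999)$ obeys \eqref{eq:laws}, at every positive noise level. The constant is small when $\beta_2$ is close to one. The plateau in \eqref{eq:laws} is then of order $\nu_2((1-\beta_2)^2d)^{1/3}$, which passes the noise variance when $d$ is of order $(1-\beta_2)^{-2}$.

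\section{Proof of Dynamics}\label{sec:dyn}

Let $X_n=(s,w_2,w_3,w_4)(e_n)$ and $\Delta X_n=X_n-X_{n-1}$. Put $K=\lceil(\log d)^2\rceil$ and $N=2K$. Given $\Lambda\ge1$, call $e$ \emph{good} if $w_4\le\Lambda L^4$ and $L\le d$. We write $\tO(x)$ for a quantity bounded by $d^{o(1)}x$, uniformly over good states and over the past of the algorithm. The $o(1)$ and the constants $C$ may depend on $\Lambda$.

\subsection{Step 1: Averaging over a window}

Both theorems rest on the following estimate for the last increment in a window of $N$ steps. It is proved in Section~\ref{sec:step}.

\begin{proposition}\label{prop:step}
Suppose that $e_n$ is good. Let $k\in\{2,3,4\}$, and evaluate all right sides at $e_n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $1\le l\le N$, we have $|\Delta s_{n+l}|\le C\delta\sqrt d$ and $|\Delta w_{k,n+l}|\le C\delta\sqrt d\,L^{k-1}$.
\item We have
\begin{align}
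\delta^{-1}\EE[\Delta s_{n+N}\mid\cF_n]&=-\sqrt d\,b-as-\mu_3\gamma P+\tO(L^{-1}+d^{-1/2}),\label{eq:ds}\\
\delta^{-1}\EE[\Delta w_{k,n+N}\mid\cF_n]&=-kaw_k+d\delta\tbinom k2\cD w_{k-2}+\tO(d^{-1/4}L^{k-1}).\label{eq:dw}
\end{align}
\item If the model is balanced and $L\le\Lambda$, then
\begin{equation}\label{eq:ds2}
\delta^{-1}\EE[\Delta s_{n+N}\mid\cF_n]=-as-\mu_3\gamma P+d\delta\,\Theta s+\tO(d^{-1/2}).
\end{equation}
Moreover, with $\mathbf i=(1,0,0,0)$,
\begin{equation}\label{eq:qv}
\delta^{-1}\EE\big[(X_{n+N-1}-X_n+\tfrac12\Delta X_{n+N})\otimes\Delta X_{n+N}\mid\cF_n\big]
=\tfrac12d\delta\,\sigma^2\,\mathbf i\otimes\mathbf i+\tO(d^{-1/4}).
\end{equation}
\end{enumerate}
\end{proposition}

We first prove Theorem~\ref{thm:sde}. By passing to subsequences we may assume that $w_4(0)$ converges. Add the equation $\dd w_4=(-4aw_4+6c\,\cD w_2)\dd t$ to \eqref{eq:sde}, and let $\cL$ be the generator of the resulting system.

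Let $f\in C_c^\infty(\RR^4)$. We claim that, with a deterministic error that is uniform in $n$,
\begin{equation}\label{eq:gen}
\EE[f(X_{n+N})-f(X_{n+N-1})\mid\cF_n]=\delta\big(\cL f(X_n)+o(1)\big).
\end{equation}
The coordinates of $D_n$ are bounded, by \eqref{eq:Phi} below. Hence $|s|+w_4^{1/4}$ moves by $o(1)$ in $N$ steps, and both sides of \eqref{eq:gen} vanish if this quantity is large at time $n$. Otherwise $e_n$ is good and $L\le\Lambda$, for some $\Lambda$ depending on $f$. By Taylor's theorem at $X_n$ and part (i), the increment of $f$ is
\[
\nabla f(X_n)\cdot\Delta X_{n+N}+\nabla^2f(X_n)\big[X_{n+N-1}-X_n+\tfrac12\Delta X_{n+N},\,\Delta X_{n+N}\big]+\tO(\delta d^{-1/2}).
\]
Now \eqref{eq:dw}--\eqref{eq:qv} give \eqref{eq:gen}.

By the tower property,
\[
\mathcal M_n^f=\EE[f(X_{n+N-1})\mid\cF_n]-\sum_{j<n}\EE[f(X_{j+N})-f(X_{j+N-1})\mid\cF_j]
\]
is a martingale. By \eqref{eq:gen}, uniformly in $n\le T/\delta$,
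\begin{equation}\label{eq:mart}
\mathcal M_n^f=f(X_n)-\delta\sum_{j<n}\cL f(X_j)+o(1).
\end{equation}

\subsection{Step 2: Tightness}

Let $\tau\le\tau'\le(\tau+\iota/\delta)\wedge(T/\delta)$ be stopping times. Optional stopping in \eqref{eq:mart}, for $f$ and for $f^2$, gives
\[
\EE\big(f(X_{\tau'})-f(X_\tau)\big)^2=\EE[f^2(X_{\tau'})-f^2(X_\tau)]-2\EE\big[f(X_\tau)(f(X_{\tau'})-f(X_\tau))\big]\le C_f\,\iota+o(1).
\]
Take $f$ equal to a coordinate function on a large ball. By Aldous' criterion \cite{Al}, the process $X$ stopped on leaving any fixed ball is tight. Its jumps tend to zero, so its limit points are continuous.

\subsection{Step 3: Identification of the limit}

By \eqref{eq:mart}, every limit point solves the martingale problem for $\cL$ up to the exit time. Since $a$ and $\cD$ are bounded and $\cD\ge0$, along any solution the $w_k$ are bounded on $[0,T]$ by deterministic constants, and $w_2\ge w^\circ e^{-CT}$. By Lemma~\ref{lem:coef}, the drift and diffusion coefficient of $s$ are then bounded, so there is no explosion. The square root of a smooth non-negative function on $(0,\infty)$ is locally Lipschitz. Thus all coefficients are locally Lipschitz on $\{w_2>0\}$, and the martingale problem is well posed. Letting the radius of the ball tend to infinity, as in \cite[Lemma 11.1.1]{SV}, proves Theorem~\ref{thm:sde}.\qed

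\subsection{Step 4: The divergent regime}

We now prove Theorem~\ref{thm:div}. Replacing $(x,\theta,\theta_*)$ by $(-x,-\theta,-\theta_*)$ reverses the signs of $s$, $b$ and $A$, and preserves $R$ and $B$. So we may assume that $A>0$. Then $b<0$ on $[w^\circ,\infty)$.

Let $\bar L(t)=1+(\sqrt d\,t)^{1/4}$. For $t\le2Td^{1/6}$ we have $\bar L(t)\le Cd^{1/6}$. We also have $\bar L(t')\ge(t'/t)^{1/4}\bar L(t)$ for $t'\le t$. Therefore
\begin{equation}\label{eq:env}
t\le d^{-1/2}\bar L(t)^4\le Cd^{-1/6}\bar L(t)^2,\qquad
\int_0^t\frac{\dd t'}{\bar L(t')}\le\frac{4t}{3\bar L(t)}\le Cd^{-1/6}\bar L(t)\le C .
\end{equation}
Let $\tau$ be the first $n$ at which $L/\bar L(n\delta)\notin[\Lambda^{-1},\Lambda]$ or $w_4>\Lambda L^4$, capped at $\lceil Td^{1/6}/\delta\rceil$. The constant $\Lambda$ will be chosen at the end.

\emph{The martingale terms.} Let $U$ be $s$ (with $k=1$) or $w_k$, and set
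\[
\chi_n=\big(\Delta U_{n+N}-\EE[\Delta U_{n+N}\mid\cF_n]\big)\mathbf 1_{n<\tau}.
\]
Along each residue class modulo $N$ these are martingale differences, and $|\chi_n|\le C\delta\sqrt d\,\bar L(n\delta)^{k-1}$. By Doob's inequality and \eqref{eq:env}, for $t\ge d^{-1/2}$,
\[
\Big\|\max_{n\le t/\delta}\Big|\sum_{j<n}\chi_j\Big|\Big\|_{L^2}\le CN\sqrt t\,\bar L(t)^{k-1}\le CNd^{-1/12}\bar L(t)^k .
\]
Apply this at the $O(\log d)$ times $t=2^jd^{-1/2}$. Between consecutive such times, and on $[0,d^{-1/2}]$, the function $\bar L$ at most doubles. So with probability tending to one, $\sum_{j<n}\chi_j=o(\bar L(n\delta)^k)$ uniformly in $n\le\tau$. We work on this event, and all estimates below are uniform in $t\le\tau\delta$.

\emph{Reduction to one equation.} Sum \eqref{eq:ds} and \eqref{eq:dw} over time. By \eqref{eq:env}, the error terms and the term containing $\cD$ contribute $\tO(d^{-1/6}\bar L^k)$. By Proposition~\ref{prop:step}(i), the shift by $N$ steps costs $\tO(d^{-1/2}\bar L^{k-1})$. Hence
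\begin{equation}\label{eq:sint}
s(t)=\tilde s(t)+o(\bar L(t)),\qquad \tilde s(t):=s(0)-\int_0^t\big(\sqrt d\,b+as+\mu_3\gamma P\big)\dd t',
\end{equation}
and $w_k(t)=w_k(0)-k\int_0^taw_k\,\dd t'+o(\bar L(t)^k)$. Since $|a|\le C/\bar L$, Gr\"onwall's inequality and \eqref{eq:env} give
\begin{equation}\label{eq:wint}
w_k(t)=w_k(0)+o(\bar L(t)^k).
\end{equation}
As $\bar L\le CL$ and $w^\circ>0$, it follows that
\begin{equation}\label{eq:Rs}
R=(1+o(1))(\tilde s^2+w^\circ).
\end{equation}

Let $\psi(x)=-b(x^2+w^\circ)$. This function is continuous and positive, and $\psi(x)\sim A|x|^{-3}$ at infinity. By \eqref{eq:Rs} and Lemma~\ref{lem:coef}, $-b(R)=(1+o(1))\psi(\tilde s)$. Define
\[
G(x)=4A\int_{s(0)}^x\frac{\dd x'}{\psi(x')},\qquad Y=G(\tilde s).
\]
Then $G(x)\sim x^4$ as $x\to+\infty$, and for almost every $t$,
\[
Y'=4A\sqrt d\,(1+o(1))-\frac{4A(as+\mu_3\gamma P)}{\psi(\tilde s)} .
\]
The numerator of the last term is bounded. If $|\tilde s|\le d^{1/7}$, that term is therefore $O(d^{3/7})$ and $\tilde s$ increases. In particular $\tilde s\ge s(0)$ and $Y\ge0$ throughout. If $\tilde s\ge d^{1/7}$, then $as+\mu_3\gamma P=B+o(1)$ by \eqref{eq:wint} and Lemma~\ref{lem:coef}, while $A/\psi(\tilde s)=(1+o(1))Y^{3/4}=O(\sqrt d)$. In both cases,
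\[
Y'=4A\sqrt d-4BY^{3/4}+o(\sqrt d).
\]

\emph{Conclusion.} The function $y_d(t)=d^{-2/3}Y(d^{1/6}t)$ solves \eqref{eq:y} up to a uniform error $o(1)$. The right side of \eqref{eq:y} is positive at zero and locally Lipschitz elsewhere, so the solution $y$ is unique, and $y(t)\asymp t$ on bounded intervals. By Arzel\`a--Ascoli, $y_d-y\to0$ uniformly. The equation then gives $y_d'-y'\to0$ uniformly, and so $y_d/y\to1$ uniformly. Thus
\begin{equation}\label{eq:Y}
Y(t)=(1+o(1))\,d^{2/3}y(d^{-1/6}t)\asymp\sqrt d\,t .
\end{equation}
Since $1+|\tilde s|\asymp1+Y^{1/4}$, equations \eqref{eq:wint}--\eqref{eq:Y} give $L\asymp\bar L$ and $w_4=O(L^4)$ up to and including step $\tau$. For large $d$, the implied constants do not depend on $\Lambda$. If $\Lambda$ is large enough, $\tau$ must therefore equal its cap. Now \eqref{eq:Rs} gives the lower bound on $R$. When $\sqrt d\,t\to\infty$ it also gives $R=(1+o(1))\sqrt Y$, and \eqref{eq:div} follows from \eqref{eq:Y}.\qed

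\begin{remark}
The derivation of \eqref{eq:sint} and \eqref{eq:wint} used no hypothesis on $b$. On the time scale $d^{-1/2}$ they give $s'=-b(s^2+w^\circ)$, so a zero of $b$ can stop the motion on that scale. We do not determine the later behaviour of unbalanced models in that case, or when $A=0$.
\end{remark}

\section{Regularity of the effective coefficients}\label{sec:coef}

We begin with two estimates that are also used in Section~\ref{sec:step}.

\emph{Derivatives.} As $\beta_1^2<\beta_2$, the vector $\mathsf p=(p_j/\sqrt{q_j})_{j\ge0}$ lies in $\ell^2$. A coordinate of the ADAM direction at time $n$ equals $\Phi(z)$, where
\[
\Phi(z)=\ip{\mathsf p}z(|z|^2+\epsilon)^{-1/2},\qquad z=(\sqrt{q_j}\,g_{n-j})_{j\ge0}.
\]
For all $j\ge0$, with constants independent of $\epsilon$,
\begin{equation}\label{eq:Phi}
\|\nabla^j\Phi(z)\|\le\frac{C_j}{(|z|^2+\epsilon)^{j/2}},\qquad
\|\nabla^j\Phi(z)-\nabla^j\Phi(z')\|\le\frac{C_j|z-z'|}{(|z|^2\wedge|z'|^2+\epsilon)^{(j+1)/2}} .
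\end{equation}
The first bound follows by differentiation. The second follows from the mean value theorem if $|z-z'|\le\frac12(|z|^2\wedge|z'|^2+\epsilon)^{1/2}$, and from the first bound otherwise. Since $\xi$ is bounded,
\begin{equation}\label{eq:der}
|\partial_{m_1}\cdots\partial_{m_j}\sD_n|\le C_j(\sV_n+\epsilon)^{-j/2}\prod_{i\le j}q_{n-m_i}^{1/2}.
\end{equation}

\emph{Small denominators.} Suppose that each of $g_{n-J},\dots,g_n$ lies in $[-tL,tL]$ with conditional probability at most $\pi$, given the earlier ones. Then
\begin{equation}\label{eq:small}
\PP\Big(\sum\nolimits_{j\le J}q_jg_{n-j}^2\le q_Jt^2L^2\Big)\le\pi^{J+1}.
\end{equation}
For $R\ge1$, the Gaussian part of $\sr_m$ gives
\begin{equation}\label{eq:pi}
\PP_R(|\sr_m\xi_m|\le tL)\le\PP_R(|\sr_m|\le\sqrt tL)+\PP(|\xi|\le\sqrt t)\le C\sqrt t+\PP(|\xi|\le\sqrt t)=:\pi(t),
\end{equation}
and $\pi(t)\to0$ as $t\to0$. Given $p\geq1$, choose $t$ with $\pi(t)<\beta_2^p$ and sum \eqref{eq:small} over $J$. This yields
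\begin{equation}\label{eq:neg}
\EE_R\big[(\sV_n+\epsilon)^{-p}\big]\le C_pL^{-2p}.
\end{equation}
For $R\le1$ the same bound is trivial. For $R\ge1$, the proof also applies with $\epsilon=0$, with the noise variables fixed at arbitrary values, and with any one term of $\sV_n$ removed.

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
The bounds on $a$ and $\gamma$ follow from \eqref{eq:der} and \eqref{eq:neg}. For $l<0$, resample all variables at times up to $l$. This changes the vector $z$ at time $0$ by $O(\beta_2^{|l|/2}L)$ in $L^4$. By \eqref{eq:Phi} and \eqref{eq:neg}, it changes $\sD_0$ by $O(\beta_2^{|l|/2})$ in $L^2$. For $m>l$, it changes $\partial_m^2\sD_0$ by $O(q_{-m}\beta_2^{|l|/2}L^{-2})$. The same bounds hold for $h_0$, by Jensen's inequality. The resampled variables are independent of $(\sD_l,h_l)$. Hence the terms with index $l$ in $\sigma^2$, $\cD$ and $L^2\Theta$ are $O(\beta_2^{|l|/2})$, uniformly in $R$. Both $\sigma^2$ and $\cD$ are long-run variances of stationary sequences, so they are non-negative.

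By \eqref{eq:der} and the identity $\frac{\dd}{\dd R}\EE_RF=\frac12\sum_m\EE_R\partial_m^2F$, the functions $a,b,\gamma$ are smooth. For the same reason, the terms with index $l$ in the other three series have derivatives of every order bounded uniformly in $l$. As these terms decay geometrically, so do their derivatives, by Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ on the half-line. This proves smoothness.

Dividing $\sr$ by $L$ and $\epsilon$ by $L^2$ leaves $\sD_0$ unchanged, and $\sr_m/L$ tends to a standard Gaussian as $R\to\infty$. By \eqref{eq:der} and \eqref{eq:neg} we may pass to the limit, so $La\to a_\infty$ and $L^3\gamma\to\gamma_\infty$. In the limiting model, Gaussian integration by parts and the symmetry of $\sg_m$ give
\begin{equation}\label{eq:ainf}
a_\infty=\sum_{m\le0}\EE[\sg_m\sD_0]=\sum_{j\ge0}p_j\EE\big[\sg_{-j}^2\sV_0^{-1/2}\big]>0 .
\end{equation}

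For $b$, replace the noise variables $\eta_0,\eta_{-1},\dots$ one at a time by Gaussians of variance $\nu_2$. Once all have been replaced, $\sD_0$ has mean zero by symmetry. Expand around $\eta_m=0$. The mean before the replacement at time $m$, minus the mean after it, is
\[
-\frac{\nu_3}6\,\EE\big[\partial_m^3\sD_0\big|_{\eta_m=0}\big]+O(q_{-m}^2L^{-4}),
\]
where the expectation is under the partly replaced law. Multiply by $L^3$, sum over $m$, and let $R\to\infty$ as before. The limit is $-\nu_3\gamma_\infty=-A$.
\end{proof}

\section{Controlling the one-step increments}\label{sec:step}

We now prove Proposition~\ref{prop:step}. Condition on $\cF_n$, relabel the next $N$ steps as $1,\dots,N$, and write $e$ for the good state at the start of the window. Then
\begin{equation}\label{eq:deloc}
\sum_ie_i^4\le CL^4d^{-1},\qquad\sum_i|e_i|^3\le CL^3d^{-1/2},\qquad\max_i|e_i|\le CLd^{-1/4}.
\end{equation}
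By \eqref{eq:Phi}, each coordinate moves by at most $C\delta$ per step. So \eqref{eq:deloc} holds throughout the window, and part (i) of the proposition follows. We write $\tO_2(x)$ for a random variable whose $L^2$ norm is $\tO(x)$.

\subsection{Freezing the parameter}

Let $\tilde r_m=\ip e{x_m}-\eta_m$ be the residuals at the frozen parameter, and let $x^i=(x_{m,i})_{m\le N}$ be the $i$th column of the data. Since $x_m$ is independent of the earlier directions,
\begin{equation}\label{eq:zeta}
\zeta_m:=r_m-\tilde r_m=-\delta\sum_{1\le l<m}\ip{D_l}{x_m}\qquad\text{satisfies}\qquad\|\zeta_m\|_{L^4}\le CN\delta\sqrt d=\tO(d^{-1/2}).
\end{equation}

Next we cut off small denominators. If $R\ge1$, then by \eqref{eq:deloc} and the Berry--Esseen theorem, \eqref{eq:pi} holds for $r_mx_{m,i}$ and for $\tilde r_mx_{m,i}$, conditionally on the past, with an extra term $Cd^{-1/2}$. Take $t=1/\log d$ in \eqref{eq:small}. Then $\pi\to0$, so $\pi^{J+1}\le d^{-20}$ for some $J=o(\log d)$. Set
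\[
v_*=q_Jt^2L^2=d^{-o(1)}L^2 .
\]
For $K<l\le N$, the sum $\sum_{j<K}q_jg_{l-j}^2+\epsilon$ thus exceeds $v_*$ with probability at least $1-d^{-20}$. This holds for each coordinate of the true gradients, and for $\sg$. It is trivial if $R\le1$, because then $v_*<\epsilon$ for large $d$.

Fix a smooth function $\omega:[0,\infty)\to[\frac12,\infty)$ with $\omega(v)=v$ for $v\ge1$. For $K<l\le N$, define a function of $r\in\RR^N$ and of a column $\xi=(\xi_m)_{m\le N}$ by
\[
F_l(r,\xi)=\frac{\ip{\mathsf p}z}{\sqrt{v_*\,\omega((|z|^2+\epsilon)/v_*)}},\qquad z=\big(\sqrt{q_j}\,r_{l-j}\xi_{l-j}\mathbf 1_{j<K}\big)_{j\ge0}.
\]
Let $\cC$ be the class of functions $F(r,\xi)$ whose partial derivatives in $r$ of each fixed order $j\ge0$ are $\tO(L^{-j})$ in the supremum norm. For $F\in\cC$ write
\[
\bar F(r)=\EE_\xi F(r,\xi),\qquad F^i=F(\tilde r,x^i).
\]
The class $\cC$ is closed under products, under $F\mapsto\bar F$, under multiplication by $\xi_m$, and under $L\partial_m$. Rescaling $z$ by $\sqrt{v_*}$ and using \eqref{eq:Phi} shows that $F_l\in\cC$. Put $H_l=\bar F_l$.

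A gradient from $j$ steps earlier has coordinates at most $C\sqrt d(d+j)$, and $\beta_2^{K/2}$ is smaller than any power of $d$. So \eqref{eq:Phi} and the choice of $v_*$ give $D_{l,i}=F_l(r,x^i)+O(d^{-8})$ in $L^2$. With \eqref{eq:zeta} and Taylor's theorem, we obtain, uniformly in $i$ and in $K<l\le N$,
\begin{equation}\label{eq:freeze}
D_{l,i}=F_l^i+\tO_2(d^{-1/2}L^{-1}),\qquad
D_{l,i}=F_l^i+\sum_m\zeta_m(\partial_mF_l)^i+\tO_2(d^{-1}).
\end{equation}
For the same reasons, and by the geometric decay found in Section~\ref{sec:coef}, each coefficient in \eqref{eq:coef} changes by $O(d^{-8})$ if we keep only the lags less than $K$ and replace $(\sD_{l-N},h_{l-N})$ by $(F_l,H_l)$. We use this without further comment. Note also that $F_N^i$ and $H_N(\tilde r)$ are independent of the first $K$ samples of the window.

\subsection{Estimates at a fixed parameter}

\begin{lemma}\label{lem:frozen}
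Let $F\in\cC$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\displaystyle\EE\bar F(\tilde r)=\EE_RF+\frac{\mu_3P}{6\sqrt d}\sum_m\EE_R\partial_m^3F+\tO(d^{-1})=\EE_RF+\tO(d^{-1/2})$.
\item $\displaystyle\EE[F^i-\bar F(\tilde r)]=e_i\sum_m\EE_R[\xi_m\partial_mF]+\tO(e_i^2L^{-2}+d^{-1})=\tO(d^{-1/4})$.
\item $\sum_i\lambda_i(F^i-\bar F(\tilde r))=\tO_2(|\lambda|)$ for every deterministic $\lambda\in\RR^d$.
\item $\EE[\ip{D_l}{x_m}\bar F(\tilde r)]=\EE[\ip{D_l}e\,\partial_m\bar F(\tilde r)]+\tO(1)$ for $1\le l<m\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace the $Nd$ entries $x_{m,i}$ one at a time by standard Gaussians. By Taylor's theorem, each replacement changes the mean by $\tO(|e_i|^3L^{-3})$. Setting one entry to zero changes it by $\tO(e_i^2L^{-2})$. By \eqref{eq:deloc}, the mean of $\bar F$ is therefore $\EE_RF+\tO(d^{-1/2})$ under each intermediate law, with or without one entry set to zero.

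Now expand to one more order. The mean before replacing $x_{m,i}$, minus the mean after it, is
\[
\frac{\mu_3}6e_i^3\,\EE\big[\partial_m^3\bar F\big|_{x_{m,i}=0}\big]+\tO(e_i^4L^{-4}).
\]
Apply the previous paragraph to $L^3\partial_m^3F$, sum over $m$ and $i$, and use \eqref{eq:deloc} and $\sum_ie_i^3=P/\sqrt d$.

(b) The vector $r^{(i)}=\tilde r-e_ix^i$ is independent of $x^i$. Expand $F(\tilde r,x^i)$ and $\bar F(\tilde r)$ around $r^{(i)}$. The terms of order zero have the same mean, and the linear term of $\bar F$ has mean zero. What remains is
\[
e_i\sum_m\EE[x_{m,i}\partial_mF(r^{(i)},x^i)]+\tO(e_i^2L^{-2}).
\]
Each expectation here is the mean of $\overline{\xi_m\partial_mF}$ at $r^{(i)}$. Moving its argument to $\tilde r$ and applying (a) costs $\tO(e_i^2L^{-2}+|e_i|L^{-1}d^{-1/2})$ in total. This proves the first equality, and \eqref{eq:deloc} gives the second.

(c) Let $Q=F-\bar F$ and $Q_i=Q(r^{(i)},x^i)$. Replacing every $Q(\tilde r,x^i)$ by $Q_i$ changes the sum by $\tO(\sum_i|\lambda_ie_i|/L)=\tO(|\lambda|)$. For $j\ne i$, let $Q_{ij}=Q(r^{(i)}-e_jx^j,x^i)$. Both $Q_i$ and $Q_{ij}$ have mean zero when only $x^i$ is integrated, and $Q_{ij}$ does not depend on $x^j$. Hence
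\[
\EE[Q_iQ_j]=\EE[(Q_i-Q_{ij})(Q_j-Q_{ji})]=\tO(|e_ie_j|L^{-2}).
\]
Since also $\EE Q_i^2=\tO(1)$ and $|e|\le L$, we get $\EE(\sum_i\lambda_iQ_i)^2=\tO(|\lambda|^2)$.

(d) The vector $D_l$ is bounded and does not depend on $x_m$. Expanding in the single variable $x_{m,i}$ gives
\[
\EE[D_{l,i}x_{m,i}\bar F(\tilde r)]=\EE[D_{l,i}e_i\partial_m\bar F(\tilde r)]+\tO(e_i^2L^{-2}).
\]
Sum over $i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

Write $\bar D_l=\avg_iD_{l,i}$ and $D^\perp_{l,i}=D_{l,i}-\bar D_l$. Then $\Delta s_l=-\delta\sqrt d\,\bar D_l$ and $\Delta u_{l,i}=-\delta\sqrt d\,D_{l,i}^\perp$. From now on, $H_l$ and its derivatives are evaluated at $\tilde r$, except under $\EE_R$. By \eqref{eq:freeze} and Lemma~\ref{lem:frozen}(c), for $K<l\le N$,
\begin{equation}\label{eq:split}
\bar D_l=H_l+\tO_2(d^{-1/2}),\qquad D_{l,i}^\perp=F_l^i-H_l+\tO_2(d^{-1/2}).
\end{equation}

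\emph{Proof of \eqref{eq:ds}.} Parts (a) and (b) of the lemma give
\begin{equation}\label{eq:mean}
\sqrt d\,\avg_i\EE F_N^i=\sqrt d\,b+\mu_3\gamma P+as+\tO(d^{-1/2}).
\end{equation}
By the first estimate in \eqref{eq:freeze}, the left side differs from $\sqrt d\,\EE\bar D_N$ by $\tO(L^{-1})$.

\emph{Proof of \eqref{eq:dw}.} Let $\lambda_i=k(u_i^{k-1}-w_{k-1})/d$. Taylor's theorem at the start of the window gives
\begin{equation}\label{eq:wtaylor}
\begin{aligned}
\Delta w_{k,N}={}&-\delta\sqrt d\sum_i\lambda_iD_{N,i}\\
&+\delta^2d\,k(k-1)\avg_i\Big[u_i^{k-2}\Big(\tfrac12D_{N,i}^\perp+\sum_{1\le l<N}D_{l,i}^\perp\Big)D_{N,i}^\perp\Big]+\tO(\delta d^{-1/2}L^{k-1}).
\end{aligned}
\end{equation}
We have $\sum_i\lambda_i=0$ and $\sum_i\lambda_ie_i=kw_k/\sqrt d$. Since $w_4\le\Lambda L^4$, we also have $\max_i|u_i|\le CLd^{1/4}$. H\"older's inequality and \eqref{eq:deloc} then give
\[
\sum_i|\lambda_i|\le CL^{k-1},\qquad|\lambda|\le Cd^{-1/4}L^{k-1},\qquad\sum_i|\lambda_i|e_i^2\le Cd^{-3/4}L^{k+1}.
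\]
Insert the second estimate of \eqref{eq:freeze} into the first term of \eqref{eq:wtaylor}. As $\sum_i\lambda_i=0$, part (c) of the lemma gives $\sum_i\lambda_i(\partial_mF_N)^i=\tO_2(|\lambda|)$. By Cauchy--Schwarz, the terms containing $\zeta_m$ have mean $\tO(d^{-3/4}L^{k-1})$. Part (b) applies to the remaining term, and so
\[
\sqrt d\,\EE\sum_i\lambda_iD_{N,i}=kaw_k+\tO(d^{-1/4}L^{k-1}).
\]

For the second term of \eqref{eq:wtaylor} we use \eqref{eq:split}. If $l\le K$, then $D_{l,i}^\perp$ is independent of $F_N^i-H_N$, whose mean is $\tO(d^{-1/4})$ by (b). If $l>K$, we apply (b) and (a) to $(F_l-H_l)(F_N-H_N)\in\cC$. Summing over $l$ gives, uniformly in $i$,
\[
\EE\Big[\Big(\tfrac12D_{N,i}^\perp+\sum_{1\le l<N}D_{l,i}^\perp\Big)D_{N,i}^\perp\Big]=\tfrac12\cD+\tO(d^{-1/4}).
\]
This proves \eqref{eq:dw}.

For the rest of the proof, the model is balanced and $L\le\Lambda$. The function $F_N$ is odd in $r$ and odd in $\xi$. So $H_N$ is odd in $r$, and it vanishes if $\xi$ is symmetric. In either balanced case $\EE_RH_N=\EE_R\partial_m^2H_N=0$. By (a),
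\begin{equation}\label{eq:odd}
\EE H_N=\tO(d^{-1/2}),\qquad\EE\,\partial_m^2H_N=\tO(d^{-1/2}).
\end{equation}

\emph{Proof of \eqref{eq:ds2}.} We now keep the linear term in \eqref{eq:freeze}. Using (c), and then \eqref{eq:zeta} and (d),
\begin{align*}
-\sqrt d\,\EE[\bar D_N-\avg_iF_N^i]&=-\sqrt d\sum_{m>K}\EE[\zeta_m\partial_mH_N]+\tO(d^{-1/2})\\
&=\delta\sqrt d\sum_{m>K}\sum_{1\le l<m}\EE[\ip{D_l}e\,\partial_m^2H_N]+\tO(d^{-1/2}).
\end{align*}
If $l\le K$, the two factors in the last expectation are independent, and $|\ip{D_l}e|\le C\sqrt d$. By \eqref{eq:odd}, the expectation is $\tO(1)$. If $l>K$, then \eqref{eq:freeze} and (c) with $\lambda=e$ give $\ip{D_l}e=\sqrt d\,sH_l+\tO_2(1)$. By (a), the display therefore equals
\[
d\delta\,s\sum_{K<l<m\le N}\EE_R[H_l\,\partial_m^2H_N]+\tO(d^{-1/2})=d\delta\,\Theta s+\tO(d^{-1/2}).
\]
Together with \eqref{eq:mean} and $b=0$, this is \eqref{eq:ds2}.

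\emph{Proof of \eqref{eq:qv}.} Let $K<l\le N$. As in \eqref{eq:wtaylor}, $\Delta w_{k,l}=-\delta\sqrt d\sum_i\lambda_iD_{l,i}+\tO(\delta^2d)$. The sum is $\tO_2(d^{-1/4})$, by \eqref{eq:freeze} and (c). With \eqref{eq:split} this gives
\[
\Delta X_l=-\delta\sqrt d\,\big(H_l\,\mathbf i+\tO_2(d^{-1/4})\big).
\]
By (a), $\EE[\Delta X_l\otimes\Delta X_N]=\delta^2d\,(\EE_R[H_lH_N]\,\mathbf i\otimes\mathbf i+\tO(d^{-1/4}))$. For $l\le K$, the increment $\Delta X_l$ is $O(\delta\sqrt d)$ and independent of $H_N$. So the same expectation is $\tO(\delta^2d^{3/4})$, by \eqref{eq:odd}. Summing over $l$, with weight $\frac12$ at $l=N$, proves \eqref{eq:qv}.\qed

\section{Proofs of the applications}\label{sec:appproof}

In the first two proofs we write
\begin{equation}\label{eq:hphi}
h_n=\sum_{j\le n}p_{n-j}\sr_j\phi_{n,j},\qquad\phi_{n,j}=\EE_R\big[\xi_j(\sV_n+\epsilon)^{-1/2}\mid\sr\big].
\end{equation}
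The variables $\phi_{n,j}$ depend only on the moduli $|\sr_m|$, $m\le n$. If $\eta$ is symmetric and $R>0$, the signs of the $\sr_m$ are independent, uniform, and independent of the moduli.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
If $\xi$ is symmetric, then $h\equiv0$ and $\mu_3=0$, so (i) follows from \eqref{eq:sde}.

Otherwise $\eta$ is symmetric. Fix $R>0$. Averaging over the signs in \eqref{eq:hphi} and using stationarity,
\[
\sigma^2(R)=\EE_R\Big[\sr_0^2\Big(\sum_{n\ge0}p_n\phi_{n,0}\Big)^2\Big].
\]
Condition on $(\sr_m)_{m\ne0}$. The inner sum equals $\EE_\xi[\xi\,\Omega(\sr_0^2\xi^2)]$, where
\[
\Omega(x)=\sum_{n\ge0}p_n\EE_R\big[(q_nx+\sV_n-q_n\sg_0^2+\epsilon)^{-1/2}\mid(\sr_m)_{m\ne0}\big].
\]
This function has bounded derivatives of all orders on $[0,\infty)$, and $(-1)^j\Omega^{(j)}(0)>0$ for every $j$. Suppose that $\sigma^2(R)=0$. Since $\sr_0$ has a positive density, almost surely $\EE_\xi[\xi\,\Omega(x\xi^2)]=0$ for all $x\ge0$. Differentiating at $x=0$ shows that all odd moments of $\xi$ vanish. A bounded variable with this property is symmetric, which is a contradiction.

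The coefficients of \eqref{eq:sde} are thus smooth on $\{w_2>0\}$, and $\sigma>0$ there. By the support theorem \cite{SVsupp}, applied after localization, the support of the law of the solution contains every path of the associated control system. As $\sigma>0$, the control can steer $s$ along any smooth path starting at $s^\circ$. Hence $\PP(s_t>M)>0$ for all $t,M>0$, and $R_t\ge s_t^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:theta}]
Let $\xi_+>0>\xi_-$ be the values of $\xi$. Reversing the sign of $\xi$ preserves $\Theta$, so assume that $\xi_+>|\xi_-|$. For any function $f$ we have $\EE[\xi f(\xi^2)]=\frac12\EE|\xi|\,(f(\xi_+^2)-f(\xi_-^2))$. With $U=\sV_n-q_{n-j}\sg_j^2+\epsilon$, this gives
\[
\phi_{n,j}=\tfrac12\EE|\xi|\;\EE_R\big[(q_{n-j}\sr_j^2\xi_+^2+U)^{-1/2}-(q_{n-j}\sr_j^2\xi_-^2+U)^{-1/2}\mid\sr\big].
\]
The difference in brackets is negative and strictly increasing in $U$. So almost surely $\phi_{n,j}<0$, and $\sr_m\partial_m\phi_{n,j}>0$ for $m\le n$ with $m\ne j$.

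Let $l<m\le0$. Average over the signs, and then integrate by parts in $\sr_m\sim\mathcal N(0,R)$, on which $\phi_{l,j}$ does not depend. We obtain
\[
\EE_R[h_l\,\partial_m^2h_0]=\frac1R\sum_{j\le l}p_{l-j}\,p_{-j}\,\EE_R\big[\sr_j^2\,\phi_{l,j}\;\sr_m\partial_m\phi_{0,j}\big].
\]
Every expectation on the right is negative. Since $-j\ge1$, the weights are all positive if $\beta_1>0$, and all zero if $\beta_1=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Let $f(x)=x/\sqrt{1+x^2}$. Then
\begin{equation}\label{eq:f3}
0\le f'''(x)+3=3\big(1-(1+x^2)^{-5/2}\big)+15x^2(1+x^2)^{-7/2}\le\tfrac{45}2x^2 .
\end{equation}

(i) Divide $\sr$ by $\sqrt{R+\nu_2}$ and replace $\epsilon$ by $\epsilon'=\epsilon/(R+\nu_2)$. This does not change $b$. Now $\sr_m\sim\sqrt{1-\alpha^2}\,Z-\alpha\hat\eta$ with $\alpha^2=\nu_2/(R+\nu_2)$, and $\EE\sg_m^2=1$. Let
\[
V^{(j)}=\sV_0-q_j\sg_{-j}^2,\qquad U_j=V^{(j)}+\epsilon',\qquad\rho_j=(q_j/U_j)^{1/2}.
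\]
These are independent of $\sg_{-j}$, and $b=\sum_jp_jq_j^{-1/2}\EE f(\rho_j\sg_{-j})$.

For fixed $\rho$, consider the function $t\mapsto\EE f(\rho\,\xi(\sqrt{1-\alpha^2}Z-t\alpha\hat\eta))$ on $[0,1]$. Its value and its first two derivatives vanish at $0$, because $f$ is odd, $Z$ is symmetric and $\EE\hat\eta=0$. Put $m_3=\mu_3\EE\hat\eta^3$ and $m_5=\EE|\xi|^5\EE|\hat\eta|^5$. By \eqref{eq:f3} and $\EE|\hat\eta|^3\le\EE|\hat\eta|^5$, the third derivative is within $\frac{45}2\rho^5\alpha^3m_5$ of $3\rho^3\alpha^3m_3$. Taylor's theorem gives
\begin{equation}\label{eq:bexp}
b=\frac{\alpha^3}2\sum_{j\ge0}p_jq_j\big(m_3\EE U_j^{-3/2}+E_j\big),\qquad|E_j|\le\tfrac{15}2(1-\beta_2)m_5\,\EE U_j^{-5/2}.
\end{equation}

We next bound the negative moments. Let $\kappa=\EE\sg_0^4\le3\EE\xi^4\EE\hat\eta^4$ and $x=(1-\beta_2)\kappa$. Log-convexity of moments gives $\EE|\xi|^3\EE\xi^4\le\EE|\xi|^5$, and likewise for $\hat\eta$. So \eqref{eq:crit} implies $x\le3/25$ and $\beta_2\ge24/25$. For $v\ge0$, Jensen's inequality under the measure $\sg_0^2\,\dd\PP$ gives
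\[
\EE e^{-v\sg_0^2}\le1-\EE\frac{v\sg_0^2}{1+v\sg_0^2}\le\exp\Big(-\frac v{1+v\kappa}\Big).
\]
With $v_i=v\kappa q_i$, concavity of the logarithm gives $\log(1+v_{i-1})-\log(1+v_i)\le\frac{1-\beta_2}{\beta_2}\frac{v_i}{1+v_i}$. As $q_0$ is the largest weight,
\[
\EE e^{-vV^{(j)}}\le\exp\Big(-\frac1\kappa\sum_{i\ge1}\frac{v_i}{1+v_i}\Big)\le(1+vx)^{-\beta_2/x}.
\]
Integrating against $\frac12v^2\,\dd v$ yields
\begin{equation}\label{eq:gamma}
\EE\big[(V^{(j)})^{-3}\big]\le\frac1{(\beta_2-x)(\beta_2-2x)(\beta_2-3x)}\le\frac1{0.84\cdot0.72\cdot0.6}<3 .
\end{equation}

The variable $U_j/(1+\epsilon')$ is a convex combination of $V^{(j)}$ and $1$, and its mean is at most one. By convexity and \eqref{eq:gamma},
\[
\EE U_j^{-5/2}\le3(1+\epsilon')^{-5/2}\le3(1+\epsilon')^{-3/2}\le3\,\EE U_j^{-3/2}.
\]
With \eqref{eq:crit}, this gives $|E_j|\le0.9\,|m_3|\,\EE U_j^{-3/2}$. So by \eqref{eq:bexp}, $b$ has the sign of $m_3$ for every $R\ge0$.

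Let $R\to\infty$ in \eqref{eq:bexp}. Then $\epsilon'\to0$ and $L^3\alpha^3m_3\to\mu_3\nu_3$, while $(1+\epsilon')^{-3/2}\le\EE U_j^{-3/2}\le\sqrt3$. By Lemma~\ref{lem:coef},
\[
0<|\gamma_\infty|\le2|\mu_3|(1-\beta_2).
\]
In particular $A\ne0$. Since $|\mu_3|^3\le\EE|\xi|^5$, condition \eqref{eq:crit} gives $|\mu_3\gamma_\infty|\le2/25$. On the other hand, \eqref{eq:ainf} and Jensen's inequality give
\[
a_\infty\ge\inf_j\big(\EE[\sg_{-j}^2\sV_0]\big)^{-1/2}\ge\big(1+3(1-\beta_2)\EE\xi^4\big)^{-1/2}>0.9 .
\]
Hence $B>0$.

As $\beta_2\to1$, the first bound in \eqref{eq:gamma} tends to one. Hence $\EE[(V^{(j)})^{-p}]\to1$ for $0<p\le3$ and $E_j\to0$, uniformly in $j$ and $R$. Then \eqref{eq:bexp} gives $|A|\sim\frac12|\mu_3\nu_3|\sum_jp_jq_j$, which is the stated formula. Also $a_\infty\le\sup_j\EE[(V^{(j)})^{-1/2}]\to1$, and so $B\to1$.

(ii) Work in the model with $R=1$, $\eta\equiv0$ and $\epsilon=0$. For $m\ne-j$, the variable $\partial_m^3(\sg_{-j}\sV_0^{-1/2})$ is odd in $\sr_{-j}$ and has mean zero. Therefore
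\[
\gamma_\infty=\frac{1-\beta_1}6\sum_{j\ge0}\beta_1^jq_jc_j,\qquad
c_j=\EE\Big[\xi_{-j}^3\,(V^{(j)})^{-3/2}f'''\Big(\sg_{-j}\sqrt{q_j/V^{(j)}}\Big)\Big].
\]
The numbers $c_j$ do not depend on $\beta_1$. By \eqref{eq:neg} they are bounded and converge to $-3\mu_3\EE\sV_0^{-3/2}\neq0$. So the sum is a non-zero power series in $\beta_1$ with radius of convergence $1/\beta_2>1$, and it has finitely many zeros in $[0,1]$. Finally, if $A\ne0$, then $b(R)\ne0$ for all large $R$, by Lemma~\ref{lem:coef}.
\end{proof}

\end{document}
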